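# A Logarithmic Lower Bound for Modified Logit Learning by Valuation in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the rate of convergence of the modified logit learning rule in repeated extensive-form games with simultaneous moves. Suppose that some player has two moves at the root whose initial valuations can change. We show that, at every sufficiently small fixed temperature, the mean distance to the perturbed subgame perfect equilibria in round $t$ is at least $(\log t)^{-1-o(1)}$. We also prove an $O(1/\log t)$ upper bound, at every temperature, in games where strategic players move simultaneously only in pairs with opposite payoffs. This class contains all games with perfect information and all two-player zero-sum games. When both bounds apply, reaching a small fixed accuracy with confidence $1-\delta$ takes $\exp(\delta^{-1+o(1)})$ rounds.**

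## I. INTRODUCTION

A player who learns by valuation keeps one number for each move in a game tree and chooses moves by comparing these numbers. Jehiel and Samet [2] analyzed such rules in games with perfect information. Castiglione and Arslan [1] allowed simultaneous moves and used a logit response with temperature $\lambda$. Their convergence theorem concerns the *modified* logit rule, which divides each correction of a valuation by the probability of the move just made. Assuming bounded valuations, they obtain almost sure convergence to a perturbed subgame perfect equilibrium in a class of games whose simultaneous moves are zero-sum or common-interest. No rate is given. This paper asks what rate can be added to that theorem.

The division by a probability goes back to Fudenberg and Levine [3]. In normal-form games the rule is the individual Q-learning of Leslie and Collins [4], on which [1] builds. Its step size can exceed one, and this difficulty is known. Coucheney, Gaujal and Mertikopoulos [5] discuss the same estimator. As we recall their discussion, they observe that it can grow very fast along particular sequences of moves, and we do not claim that observation. The references [6], [7] avoid the difficulty by truncating the step at one. Along a bounded trajectory the truncation is eventually inactive, so the ODE method does not distinguish the two rules. To our knowledge, the effect of the large steps on the rate has not been determined.

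We show that these steps rule out every polynomial rate, even for one player choosing between two sure payoffs. For small $\lambda$ and a mild condition on the initial valuations, a given root move is abandoned from an early round until round $t$ with probability at least $(\log t)^{-1-o(1)}$. We then show that this exponent is exact in games with perfect information and in two-player zero-sum games. The results concern one fixed game, unlike the lower bounds of [8], where the game grows. A related phenomenon is the heavy tail of the regret of optimized bandit algorithms [9], but there the probability of a lasting mistake decays polynomially.

Section II describes the model. Section III states the results, Section IV gives an example, and Section V concludes. All proofs are in the Appendix.

*Notation:* $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$, $x^+=x\vee0$ and $x^-=(-x)^+$. Logarithms are natural. Positive constants $c$ and $C$ may change from line to line.

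## II. SETUP AND MOTIVATION

### A. Stage Game

The stage game $G$ is a finite tree with root $r$. At a non-terminal node $n$, a set $I(n)$ of strategic players, and possibly nature, move simultaneously. Player $i$ chooses from $M^i(n)$, and the joint move determines the next node. Nature uses fixed positive probabilities. At a terminal node $z$, player $i$ receives $f^i(z)$. The *length* of a node is the length of a longest path from it to a terminal node, and $L$ is the length of $r$.

A joint strategy $\sigma$ specifies a distribution $\sigma^i(n)$ on $M^i(n)$ for every $n$ and $i\in I(n)$. The logit response is
$$\beta^\lambda_m(f)=e^{f_m/\lambda}\Big/\sum_{m'}e^{f_{m'}/\lambda}.$$

*Definition 1:* A joint strategy $\sigma$ is a *$\lambda$-perturbed subgame perfect equilibrium* if, for all $n$ and $i\in I(n)$,
$$\sigma^i(n)=\beta^\lambda\big((E_\sigma[f^i\mid n,m])_{m\in M^i(n)}\big).$$

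Such strategies exist by backward induction and Brouwer's theorem.

### B. Repeated Game and Learning Rule

The stage game is played in rounds $t=1,2,\dots$, and round $t$ ends at $z_t$. Let $\nu_t(n)$ be the number of visits to $n$ before round $t$. Under the modified logit rule, player $i$ starts from given valuations $\hat f^i_1$ and plays $\sigma^i_t(n)=\beta^\lambda(\hat f^i_t(n,\cdot))$. After making the move $m$ at $n$, the player sets
$$\hat f^i_{t+1}(n,m)=\hat f^i_t(n,m)+\frac{f^i(z_t)-\hat f^i_t(n,m)}{\nu_{t+1}(n)\,\beta^\lambda_m(\hat f^i_t(n,\cdot))}.\tag{1}$$
Valuations of moves that were not made are unchanged. We measure the error by
$$d_t=\min_{\sigma}\sum_n\sum_{i\in I(n)}\|\sigma^i_t(n)-\sigma^i(n)\|_1,$$
where $\sigma$ ranges over the $\lambda$-perturbed subgame perfect equilibria.

We call a step an *overshoot* if the denominator in (1) is less than one. An overshoot carries the valuation past the payoff just received, and its two directions have different effects. A valuation that is much too high is soon corrected, because its move is made almost every time. A valuation that is too low by $\lambda A$ is not examined again for about $e^A$ visits. We will show that an error of the second kind occurs with probability roughly $1/A$.

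*Definition 2:* A move $m\in M^i(r)$ is *revisable* if some terminal node $z$ that can follow $m$ has $f^i(z)\ne\hat f^i_1(r,m)$.

The valuation of a move that is not revisable never changes.

## III. MAIN RESULTS

The lower bound puts no restriction on the tree or on the other players' payoffs.

*Theorem 1:* Fix a game and initial valuations such that player $i$ has at least two revisable moves at the root, and let $m$ be one of them. There is $\bar\lambda>0$ for which the following holds. Let player $i$ use the modified logit rule with $\lambda\in(0,\bar\lambda]$, and let the other players use any rules that give every move positive probability.

(a) There is $c>0$ such that, for all large $t$, the following event has probability at least
$$\frac{c}{\log t\,(\log\log t)^{54}}.$$
In every round from $(\log\log t)^{28}$ to $t$, the move $m$ has probability at most $t^{-2}$ and is not made. On this event $d_t\ge\epsilon_0$, where $\epsilon_0>0$ does not depend on $t$.

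(b) $E\sup_t\hat f^i_t(r,m)=\infty$.

For the upper bound, let $\mathcal G_0$ be the class of games in which $|I(n)|\le2$ for all $n$, and in which two strategic players who move at the same node have opposite payoffs at all terminal nodes below it. These are the games of [1, Theorem 1] whose two-player nodes are all zero-sum.

*Theorem 2:* Let $G\in\mathcal G_0$, and let all players use the modified logit rule with any $\lambda>0$ and any initial valuations. There are $\theta,C>0$ such that, for all $t\ge2$,
$$P(d_t>t^{-\theta})\le\frac{C}{\log t}.$$

Since $d_t$ is bounded, the two theorems give the following.

*Corollary 1:* Let $G\in\mathcal G_0$ have a player with two revisable root moves. Let all players use the modified logit rule with a sufficiently small fixed $\lambda$. Then, for all large $t$,
$$\frac{c}{\log t\,(\log\log t)^{54}}\le E\,d_t\le\frac{C}{\log t}.$$
For fixed $\epsilon\in(0,\epsilon_0)$, the least $T$ such that $P(d_t>\epsilon)\le\delta$ for all $t\ge T$ is $\exp(\delta^{-1+o(1)})$ as $\delta\to0$.

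Theorem 2 rests on a one-sided estimate for the valuations.

*Proposition 1:* Let player $i$ use the modified logit rule with any $\lambda>0$ and any initial valuations, in any game and against arbitrary opponents. For every node $n$, move $m\in M^i(n)$ and $\gamma\in(0,1)$,
$$E\sup_t|\hat f^i_t(n,m)|^\gamma<\infty,\qquad E\sup_t\big(\hat f^i_t(n,m)\big)^-<\infty.$$

In particular, we need not assume bounded valuations. Theorem 1(b) shows that the first bound fails at $\gamma=1$, and Theorem 1(a) and its proof show that the second cannot be raised to a power greater than one.

*Remark 1:* The slow rate is due entirely to overshoots. If the step in (1) is truncated at one, as in [6], [7], the proof of Theorem 2 gives $E\,d_t=O(t^{-\theta})$ in $\mathcal G_0$ for some $\theta>0$. The same holds for the untruncated rule when $\lambda$ is large enough, given the game and the initial valuations. Thus Theorem 1 needs a restriction on $\lambda$.

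*Remark 2:* The constants depend on the game, the initial valuations and $\lambda$, and $c$ also depends on the opponents' rules. The constant $c$ produced by the proof is extremely small. Theorem 1 therefore limits the guarantees that can be proved and does not describe a typical simulation.

## IV. EXAMPLE

One player chooses between Win, which pays $1$, and Lose, which pays $0$. Both initial valuations are $1/2$. If the first two moves are Win and Lose, the valuations become $3/2$ and $1/2-(1+e^{1/\lambda})/4$. For $\lambda=0.1$ the second number is about $-5506$, and this history has probability about $2\times10^{-5}$. Further overshoots can enlarge the error and transfer it to the other move.

In equilibrium the player wins with probability $1/(1+e^{-1/\lambda})$. Yet for small $\lambda$, Theorem 1 shows that the player loses *every* round from $(\log\log t)^{28}$ to $t$ with probability at least $(\log t)^{-1-o(1)}$. Under the unmodified logit rule of [1], which uses plain averages, the strategy equals the equilibrium once both moves have been tried. That waiting time has a geometric tail.

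## V. CONCLUSION

At small temperatures and with two revisable root moves, the convergence theorem of [1] admits no mean rate better than $(\log t)^{-1-o(1)}$. The rate $O(1/\log t)$ holds whenever its two-player nodes are zero-sum. We have not determined the correct power of $\log\log t$. The lower bound also covers games with common-interest nodes, but we prove no upper bound on $d_t$ for them.

## APPENDIX

### A. The Process at One Node

Fix a player and a node at which the player has $K\ge2$ moves. (With one move, the valuation is a plain average.) Divide valuations and payoffs by $\lambda$. In Parts A–C, $t$ counts visits to this node, and $\mathcal F_t$ is the history just before the moves of visit $t$. The rule becomes
$$p_t(a)=\frac{e^{Q_t(a)}}{\sum_be^{Q_t(b)}},\qquad Q_{t+1}(a_t)=Q_t(a_t)+\frac{g_t-Q_t(a_t)}{t\,p_t(a_t)}.$$
Given $\mathcal F_t$, the move $a_t$ has law $p_t$. The payoff $g_t$ is $\mathcal F_{t+1}$-measurable and lies in a fixed bounded interval. If the node is visited only finitely often, we continue the process artificially with a constant payoff.

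Write $\mu_t=\max_aQ_t(a)$. An overshoot occurs when $tp_t(a_t)<1$. We use four elementary facts.

- **(F1)** Without an overshoot, the new valuation lies between the old one and $g_t$.
- **(F2)** At an overshoot, $g_t$ lies between the old and new valuations. Also $|Q_{t+1}(a_t)-g_t|\le|Q_t(a_t)-g_t|/(tp_t(a_t))$ and $\mu_t-Q_t(a_t)>\log(t/K)$.
- **(F3)** For $t\ge K$, a move of maximal valuation has probability at least $1/K$ and cannot overshoot. If payoffs are nonnegative and $\mu_t\ge0$, then $\mu$ remains nonnegative.
- **(F4)** Adding one constant to all valuations and payoffs does not change play. For each fixed $t$, $Q_t$ is bounded by a deterministic constant.

### B. Proof of Theorem 1

At the root, visits are rounds. Translate so that the payoffs and initial valuations lie in $[0,R]$, where $1\le R=O(1/\lambda)$. Call the state at time $t$ *$(a,b,\ell)$-primed* if
$$3\le t\le e^\ell,\qquad 2R\le Q_t(a)\le2\ell,\qquad e^\ell\le Q_t(b)\le e^{8\ell},$$
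and all other valuations lie in $[0,R]$. Throughout, $\ell\ge\ell_0$ for a large constant $\ell_0$. It depends only on $K$, because a primed state has $R\le\ell$.

The first lemma lets the valuation of $b$ decay until an overshoot of $a$ has a prescribed size.

*Lemma 1:* Let $\ell^3\le A\le\exp(e^{\ell/3})$. From an $(a,b,\ell)$-primed state, with conditional probability at least $e^{-9\ell}/(3A)$, the process reaches a state with
$$-3A\le Q(a)\le-A,\qquad 2R\le Q(b)\le A/2$$
at a time in $[K,e^{9\ell}]$, with the other valuations unchanged.

*Proof:* Let $t_0$ be the starting time, $u=Q_{t_0}(a)$ and $J_t=u/(tp_t(a))$. Consider the play in which $b$ is made while $J_t>3A$, and $a$ is made at the first time $t^*$ with $J_{t^*}\le3A$. We have $t^*>t_0$, since $J_{t_0}\ge\exp(e^\ell-3\ell)>3A$.

Let $t_0\le t<t^*$. Then $p_t(a)\le\ell/(At)$. No move other than $b$ is valued above $u$, so
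$$1-p_t(b)\le\frac{K\ell}{At}\le\frac1t.\tag{2}$$
It follows that
$$Q_t(b)-u=\log\frac{p_t(b)}{p_t(a)}\ge\log(A/\ell)\ge3,$$
and that the step size of $b$ lies in $[1/t,\,1/(t-1)]$. Therefore, up to time $t^*$,
$$(t-1)(Q_t(b)-R)\text{ is nonincreasing},\qquad (t-2)Q_t(b)\text{ is nondecreasing}.\tag{3}$$
The first statement gives $3(t-1)\le e^{9\ell}$ for $t<t^*$, so $t^*+1\le e^{9\ell}$.

By (2), the probability of departing from the prescribed play before $t^*$ is at most $K\ell(9\ell+1)/A\le1/2$. At time $t^*$,
$$p_{t^*}(a)\ge\frac{u}{3At^*}\ge\frac{2e^{-9\ell}}{3A}.$$
This proves the probability bound. It also gives
$$Q_{t^*}(b)\le u+\log\frac1{p_{t^*}(a)}\le11\ell+1+\log A\le(A/2)\wedge2e^{\ell/3}.$$

The second statement in (3) now yields $t^*-2\ge e^{2\ell/3}/2$. It also shows that the last step lowered $Q(b)$ by at most $Q_{t^*}(b)/(t^*-3)=O(e^{-\ell/3})$. Hence $Q_{t^*}(b)\ge2R$ and $J_{t^*}\ge0.9J_{t^*-1}>2.7A$.

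Making $a$ changes its valuation to $u-(1-g_{t^*}/u)J_{t^*}$. Since $0\le g_{t^*}\le u/2$ and $u\le2\ell$, this lies in $[-3A,-A]$. ∎

*Lemma 2:* Let $\ell^3\le\ell'\le\ell^9$. From an $(a,b,\ell)$-primed state, a $(b,a,\ell')$-primed state is reached with conditional probability at least $e^{-8\ell'}$.

*Proof:* Apply Lemma 1 with $A=2\ell'$, and then make $a$ once more. The probability of this last move lies in $[e^{-3.5A}/K,\,e^{-A}]$, and $A\le g_t-Q_t(a)\le4A$. The new valuation of $a$ is therefore between
$$-3A+Ae^{A-9\ell}\ge e^{\ell'}\qquad\text{and}\qquad4AKe^{3.5A}\le e^{8\ell'}.$$
The valuation of $b$ lies in $[2R,\ell']$, and the time is at most $e^{9\ell}+1\le e^{\ell'}$. The total probability is at least $e^{-9\ell-3.5A}/(3AK)\ge e^{-8\ell'}$. ∎

*Lemma 3:* Fix two revisable moves. For all small $\lambda$, there are an ordering $(a,b)$ of them and a level $\ell_*\ge\ell_0$ such that an $(a,b,\ell_*)$-primed state is reached with positive probability.

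*Proof:* For each of the two moves, fix a terminal node as in Definition 2. We prescribe that play ends at this node whenever the move is made. Every finite sequence of such rounds has positive probability. Let $X(a)$ be the valuation of $a$ minus its prescribed payoff, and likewise for $b$. Making $a$ at time $t$ multiplies $X(a)$ by $1-1/(tp_t(a))$.

There is $\kappa>0$, independent of $\lambda$, such that initially $|X(a)|,|X(b)|\ge\kappa/\lambda$, and unequal initial valuations differ by at least $\kappa/\lambda$. If both moves initially have maximal valuation, make one of them in round 1. Its probability lies in $[1/K,1/2]$, so its $|X|$ does not decrease, and its valuation changes by an amount between $2\kappa/\lambda$ and $KR$.

Thus, after at most one round, all valuations are $O(1/\lambda)$, both values of $|X|$ are at least $1$, and one of the two moves trails the maximum by at least $\kappa/\lambda$. Call that move $a$.

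Suppose that a move with $|X|\ge1$ trails by $\Delta\ge3$ at a time $t\le5$. Its multiplier is then at most $1-e^\Delta/5\le-1$. If $X<0$, making the move raises its valuation to at least $e^\Delta/5-1$. If $X>0$, making it gives $X\le-1$ and increases the lag, so a second round achieves the same bound.

In this way, raise $a$ to a value $u\ge e^{\kappa/\lambda}/5-1$. Then $b$ trails by $u-O(1/\lambda)$, and we raise it to a value $v\ge e^{u/2}$. The construction takes between two and five rounds. For small $\lambda$, the resulting state is $(a,b,\log v)$-primed and $\log v\ge\ell_0$. ∎

*Proof of Theorem 1:* Apply Lemma 3 to $m$ and another revisable move $m'$, and fix $\lambda$. For large $\ell$, put $\xi=\log\ell/\log\ell_*$. The interval $[\log_9\xi,\log_3\xi]$ contains integers $k$ of both parities. For any such $k$, the levels $\ell_j=\ell_*^{\xi^{j/k}}$ satisfy
$$\ell_j^3\le\ell_{j+1}\le\ell_j^9,\qquad\ell_k=\ell,\qquad\sum_{j=1}^k\ell_j\le9\ell/8.$$
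Apply Lemma 2 $k$ times, choosing the parity of $k$ so that the final state is $(m,m',\ell)$-primed. This succeeds with probability at least $ce^{-9\ell}$.

Given a large $A$, take $\ell=3\log\log A$ and apply Lemma 1. With probability at least
$$\frac{c}{A(\log A)^{54}},\tag{4}$$
there is a time $t'\in[K,(\log A)^{27}]$ at which $-3A\le Q(m)\le-A$ and $\mu\ge0$. By (F3), $m$ then has probability at most $e^{-A}$ until it is next made.

For (a), take $A=2\log t$. With conditional probability at least $1-1/t$, the move $m$ is not made from round $t'$ through round $t$. Every $\lambda$-perturbed equilibrium gives $m$ probability at least $e^{-R}/K$, so we may take $\epsilon_0=e^{-R}/K$.

For (b), let $t'\le s\le e^{A/2}$. With conditional probability at least $1/2$, the move $m$ has not been made in rounds $t',\dots,s-1$. If it is then made, which happens with probability $p=p_s(m)\le e^{-A}$, its valuation becomes at least $A/(sp)-3A\ge A/(2sp)$. Thus the conditional expectation of $\sup_sQ_s(m)^+$ is at least $\sum_sA/(4s)\ge A^2/10$. Multiply by (4) and let $A\to\infty$. ∎

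### C. Proof of Proposition 1

By (F4), we may now assume that all payoffs and all coordinates of $Q_K$ lie in $[0,R]$, with $R\ge1$. We consider only $t\ge K$, so $\mu_t\ge0$. Define
$$D_t=R+\max_a\operatorname{dist}(Q_t(a),[0,R]),\qquad W_t=\sum_be^{Q_t(b)\vee R},\qquad\pi_t(a)=\frac{e^{Q_t(a)\wedge0}}{W_t}.$$
In a step without overshoot, $D$, $W$ and each $Q(b)\vee R$ do not increase, and $\pi(a)$ does not decrease. Since $\sum_be^{Q_t(b)}\ge1$,
$$\pi_t(a)\le p_t(a)\le Ce^{Q_t(a)^+}\pi_t(a).\tag{5}$$
If $\mu_t\ge2R$, then with conditional probability at least $1/K$ a maximal move $b$ is made. In that case there is no overshoot, and
$$Q_{t+1}(b)\vee R\le\mu_t\Big(1-\frac1{2t}\Big).\tag{6}$$

For a stopping time $\tau\ge K$, let $\tau'$ be the first overshoot time at or after $\tau$, or $\infty$ if there is none. On $\{\tau<\infty\}$, write $P_\tau$ and $E_\tau$ for conditioning on $\mathcal F_\tau$.

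*Lemma 4:* Let $h\ge0$, $H\ge2R$ and $\gamma\in(0,1)$. With $C$ depending only on $K$, $R$ and $\gamma$:

(a) $P_\tau\big(\tau'<\infty,\ \mu_{\tau'}\ge H,\ Q_{\tau'}(a_{\tau'})\le h\big)\le Ce^h(1/H+1/\tau)$.

(b) $E_\tau\sum_{t=\tau}^{\tau'}t^{-1}\mu_t^\gamma\,\mathbf 1\{\mu_t\ge2R\}\le CD_\tau^\gamma$.

(c) $E_\tau\big[D_{\tau'+1}^\gamma\,\mathbf 1\{\tau'<\infty\}\big]\le CD_\tau^\gamma$.

*Proof:* (a) Fix $a$ and put $y_t=(t\pi_t(a))\wedge2$. This sequence is nondecreasing on $[\tau,\tau']$. Consider the $\mathcal F_t$-measurable event
$$B_t=\{\tau\le t\le\tau',\ \mu_t\ge H,\ Q_t(a)\le h,\ tp_t(a)<1\}.$$
On $B_t$ we have $y_t=t\pi_t(a)<1$ and $W_t\le Ke^{\mu_t}$. The step in (6) lowers $W$ by at least
$$e^{\mu_t}(1-e^{-H/(2t)})\ge\eta_tW_t,\qquad\eta_t=\frac{H}{K(2t+H)},$$
and so raises $y$ by at least $\eta_ty_t$. The total increase of $y$ is at most $2$, and $t\eta_t=1/(K(2/H+1/t))$. Therefore
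$$E_\tau\sum_t\mathbf 1_{B_t}\pi_t(a)\le2K^2(2/H+1/\tau).$$
The probability that the event in (a) occurs with $a_{\tau'}=a$ is $E_\tau\sum_t\mathbf 1_{B_t}p_t(a)$. Apply (5) and sum over $a$.

(b) The sum $\sum_b(Q_t(b)\vee R)^\gamma$ starts at no more than $KD_\tau^\gamma$ and is nonincreasing on $[\tau,\tau']$. The step in (6) lowers it by at least $\gamma\mu_t^\gamma/(2t)$. Take expectations of the total decrease.

(c) Let $\Delta_t(a)=\max_{g\in[0,R]}|Q_t(a)-g|\le D_t$. By (F2), the left side is at most
$$D_\tau^\gamma+E_\tau\sum_{t=\tau}^{\tau'}\sum_a\mathbf 1\{tp_t(a)<1\}\,t^{-\gamma}p_t(a)^{1-\gamma}\Delta_t(a)^\gamma.$$
A term with $Q_t(a)\ge2R$ is at most $\mu_t^\gamma/t$, so these terms are covered by (b). By (5), any other term is at most
$$CD_\tau^\gamma\,t^{-\gamma}\pi_t(a)^{1-\gamma}\,\mathbf 1\{t\pi_t(a)<1\}.$$
If any of these is nonzero, let $T$ be the last time in $[\tau,\tau']$ with $T\pi_T(a)<1$. Monotonicity makes $T$ finite and gives $\pi_t(a)\le1/T$ for $\tau\le t\le T$. Finally, $T^{\gamma-1}\sum_{t\le T}t^{-\gamma}\le1/(1-\gamma)$. ∎

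*Lemma 5:* For every $\eta>0$ there is $t_\eta$ such that, for every stopping time $\tau\ge t_\eta$,
$$P_\tau(\text{at least }2K\text{ overshoots occur at times}\ge\tau)\le\eta.$$

*Proof:* Take $h\ge2R$, and take $t_\eta$ so large that $H=\log(t_\eta/K)>h$. Call a move *high* if its valuation exceeds $h$. Call an overshoot *exceptional* if the move made is not high but some other move is.

By (F2), at an exceptional overshoot either $Q_t(a_t)\le0$ and $\mu_t\ge h$, or $Q_t(a_t)\le h$ and $\mu_t\ge H$. By Lemma 4(a), each successive overshoot is exceptional with conditional probability at most
$$C(1/h+1/t_\eta)+Ce^h(1/H+1/t_\eta).$$
This is at most $\eta/(2K)$ if first $h$ and then $t_\eta$ are chosen large.

The other overshoots are of two types.

1. The move made is high. By (F3) there is a second high move, and by (F2) the move made ceases to be high.
2. No move is high. By (F2) the move made has a negative valuation, which becomes nonnegative. At most one move is high afterwards.

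Steps without overshoot create neither high nor negative valuations. Hence, in a run of consecutive non-exceptional overshoots, type 1 never follows type 2, and each type occurs at most $K-1$ times. So one of the first $2K$ overshoots must be exceptional, and a union bound completes the proof. ∎

*Proof of Proposition 1:* Put $\tau_0=K$ and $\tau_{k+1}=\tau_k'+1$. Let $Y_k=D_{\tau_k}$ if $\tau_k<\infty$, and $Y_k=0$ otherwise. Fix $\gamma<\gamma'<1$. Iterating Lemma 4(c) gives $E_{\tau_k}Y_{k+2K}^{\gamma'}\le CY_k^{\gamma'}$. For $k\ge t_\eta$ we have $\tau_k\ge t_\eta$, so Lemma 5 and Hölder's inequality give
$$E_{\tau_k}Y_{k+2K}^\gamma\le C^{\gamma/\gamma'}\eta^{1-\gamma/\gamma'}Y_k^\gamma\le\tfrac12Y_k^\gamma$$
when $\eta$ is small. Each $EY_k^\gamma$ is finite by Lemma 4(c). Thus
$$EY_k^\gamma\text{ decays geometrically in }k,\text{ for every }\gamma\in(0,1).\tag{7}$$
Since $\|Q_t\|_\infty\le D_t\le\sup_kY_k$, the first assertion follows. Lemma 4(b) also gives
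$$E\sum_{t\ge K}t^{-1}\mathbf 1\{\mu_t\ge2R\}<\infty.\tag{8}$$

For the second assertion, let $\Gamma_t$ be the second largest of the numbers $Q_t(a)\vee R$, and put $\Gamma=\sup_t\Gamma_t$. Let $x\ge2R$. If $\Gamma>x$, then at some time a move with valuation at most $R$ overshoots while $\mu_t\ge x$.

At each time $t\le x$, this has probability at most $Ke^{R-x}$. At a later time, the overshoot is $\tau_k'$ for some $k$ with $Y_k\ge x$. Apply Lemma 4(a) at $\tau_k\vee\lceil x\rceil$, and use (7) with $\gamma=3/4$:
$$P(\Gamma>x)\le Kxe^{R-x}+\frac Cx\sum_kP(Y_k\ge x)\le Cx^{-7/4}.$$
In particular, $E\Gamma^{3/2}<\infty$.

The negative part of a valuation increases only at an overshoot from a positive value, and is then at most $Q_t(a)/(tp_t(a))$. Hence
$$E\sup_{t\ge K,\,a}Q_t(a)^-\le E\sum_{t\ge K}\sum_a\mathbf 1\{tp_t(a)<1\}\frac{Q_t(a)^+}{t}.$$
The terms with $t\le Ke^{2R}$ have a bounded sum by (F4). In every other nonzero term, $a$ is not maximal and $\mu_t\ge2R$. Thus $Q_t(a)\le\Gamma_t\le\Gamma_{\tau_k}$ when $\tau_k\le t\le\tau_k'$. By Lemma 4(b) with $\gamma=1/4$, Hölder's inequality and (7), these terms contribute at most
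$$C\sum_kE[\Gamma Y_k^{1/4}]\le C(E\Gamma^{3/2})^{2/3}\sum_k(EY_k^{3/4})^{1/3}<\infty.\qquad∎$$

### D. Proof of Theorem 2

Call a one-node process *$A$-confined* at visit $t$ if $t\ge Ke^{2A}$ and its scaled valuations and possible payoffs lie in $[-A,A]$. Every move then has probability at least $e^{-2A}/K\ge1/t$. By (F1), the process remains $A$-confined forever.

*Lemma 6:* For large $A$, the process is $A$-confined at visit $\lceil e^{4A}\rceil$ with probability at least $1-C/A$.

*Proof:* Use the normalization of Part C. By Markov's inequality, outside an event of probability $C/A$, all valuations stay above $-A/2$ and the sum in (8) is less than $A/2$. Some $t\in[e^{3A},e^{4A}]$ must then have $\mu_t<2R$. For large $A$, the process is confined at that visit, also after the translation is undone. ∎

*Proof of Theorem 2:* Fix a large round $T$ and put $A=\zeta\log T$, where $\zeta>0$ will be chosen small. The constants $C$ below depend on neither $\zeta$ nor $T$.

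*Step 1: confinement of all nodes.* Let $B$ be the event that some one-node process is not $A$-confined at its visit $\lceil e^{4A}\rceil$. Lemma 6 gives $P(B)\le C/A$.

Once the processes at all strict ancestors of $n$ are confined, each round reaches $n$ with conditional probability at least $\rho=e^{-CA}$. By the Chernoff bound, $n$ then receives at least $2e^{4A}$ visits within $\lceil4e^{4A}/\rho\rceil$ rounds, except with probability $e^{-A}$. Proceeding down the tree gives a deterministic round $s_0\le e^{CA}$ at which all processes are confined, except with probability $P(B)+Ce^{-A}$. In Steps 2 and 3 we condition on such a history up to $s_0$.

*Step 2: drift at one node.* Fix a $\lambda$-perturbed subgame perfect equilibrium $\sigma^*$. We use the relative entropy, a standard Lyapunov function for logit dynamics [10], [11]:
$$V_s(n)=\sum_{i\in I(n)}\mathrm{KL}\big(\sigma^{*i}(n)\,\|\,\sigma^i_s(n)\big)\le CA.$$
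Let $e_s(n)$ be the total $\ell_1$ distance between $\sigma_s$ and $\sigma^*$ at the nodes strictly below $n$. Pinsker's inequality bounds it by $C\sum_{n'}\sqrt{V_s(n')}$, summed over those nodes.

Suppose that two strategic players move at $n$, with scaled valuations $Q=(Q^1,Q^2)$ and mixed moves $x,y$. Let $F$ be the first player's scaled payoff matrix at $n$ under the continuation $\sigma^*$, averaged over nature. The equilibrium valuations are $Q^*=(Fy^*,-F^\top x^*)$. As a function of $Q$, $V$ is convex, vanishes at $Q^*$, has gradient $(x-x^*,y-y^*)$, and has Hessian bounded by the identity.

At visit number $\nu$, the increment of $Q$ has norm at most $e^{CA}/\nu$. Its conditional mean is $(Fy-Q^1,\,-F^\top x-Q^2)/\nu$, up to an error of at most $Ce_s(n)/\nu$. The bilinear terms cancel in
$$(x-x^*)\cdot(Fy-Q^1)+(y-y^*)\cdot(-F^\top x-Q^2)=-\nabla V\cdot(Q-Q^*)\le-V.$$
The same inequality holds when only one strategic player moves. Therefore, given the past and a visit to $n$ in round $s$, with $\nu=\nu_{s+1}(n)$,
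$$E[\nu V_{s+1}(n)]\le(\nu-1)V_s(n)+Ce_s(n)+e^{CA}/\nu.$$
In the other rounds, $\nu_s(n)V_s(n)$ is unchanged. Summing over rounds gives
$$E[\nu_s(n)V_s(n)]\le e^{CA}\log s+C\sum_{u=s_0}^{s-1}Ee_u(n).$$

*Step 3: induction up the tree.* For $s\ge2s_0$, the Chernoff bound gives $\nu_s(n)\ge\rho s/4$, except with probability $e^{-\rho s/16}\le16/(\rho s)$. Since $V_s(n)\le CA$,
$$EV_s(n)\le\frac{e^{CA}}s\Big(\log s+\sum_{u=s_0}^{s-1}Ee_u(n)\Big).$$
After enlarging $C$, this also holds for $s_0\le s\le2s_0$. Induction on the length $k$ of $n$, using Jensen's inequality, now yields
$$EV_s(n)\le e^{CA}s^{-2^{-k}}\qquad(s\ge s_0).$$

Choose $\zeta$ so small that $s_0\le T$ and $e^{CA}T^{-2^{-L-1}}\le T^{-2\theta}$ for some $\theta>0$. By Pinsker's inequality, the conditional mean of $d_T$ is at most $CT^{-2\theta}$. Removing the conditioning and applying Markov's inequality gives
$$P(d_T>T^{-\theta})\le P(B)+CT^{-\zeta}+CT^{-\theta}.\tag{9}$$
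Since $P(B)\le C/(\zeta\log T)$, the theorem follows. ∎

*Proof of Remark 1:* With a truncated step, valuations stay in the smallest interval containing the payoffs and initial valuations. Thus $P(B)=0$ for large $A$. Once a process is confined, the truncation is inactive, so (9) still applies.

For the untruncated rule, the scaled payoffs and initial valuations tend to zero as $\lambda\to\infty$. By continuity of finitely many updates, for large $\lambda$ every process is $1$-confined at visit $\lceil Ke^2\rceil$. Again $P(B)=0$ for large $A$, and (9) gives a polynomial rate. ∎
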